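# Minimax number of selection errors for sparse reduced rank regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many predictors must be misclassified in sparse reduced rank regression with $p$ predictors, $q$ responses and rank $r$. We find, up to constants, the smallest signal-to-noise ratio $A$ per row that permits any given number of errors. The result holds for every design with well-conditioned sparse submatrices and needs no eigengap. Low rank does not reduce the order of the threshold for exact selection. In a wide range below that threshold, however, it limits the number of errors to the order $rq(r+\log p)/A^2$, however many predictors are relevant. For orthogonal designs we also obtain the exact constant. The rank-constrained adaptive group Lasso does not attain these bounds, and it can fail for every tuning where the unconstrained group Lasso selects exactly.

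**Keywords:** group Lasso; minimax; multivariate regression; spiked random matrix; variable selection

## 1 The Model

Consider $n$ observations on $q$ responses and $p$ predictors, arranged as
$$Y=XC^0+E. \tag{1}$$
The $p\times q$ matrix $C^0$ has rank at most $r$, where $1\le r\le q$. The set $S$ of its nonzero rows has at most $s\le p/2$ elements. Writing $C_j$ for the $j$-th row of $C$ and $\|\cdot\|$ for the Frobenius norm, Chen and Huang (2012) proposed to solve
$$\min_{\operatorname{rank}(C)\le r}\ \|Y-XC\|^2+n\sum_{j=1}^p\lambda_j\|C_j\|. \tag{2}$$
He and Huang (2016) analyzed two successive global minimizers. The pilot $\widehat C^{\rm Lasso}$ uses $\lambda_j=\lambda^{\rm Lasso}$, and $\widehat C^{\rm Adap}$ uses $\lambda_j=\lambda^{\rm Adap}\|\widehat C_j^{\rm Lasso}\|^{-\beta}\in(0,\infty]$.

The rank enters their theory unevenly. It reduces the squared estimation error from $qs/n$ to $r(q+s-r)/n$, yet the penalty on irrelevant predictors must dominate $\sqrt{q\log(p)/n}$ whatever the rank. We therefore ask what low rank contributes to selection. The answer has two parts: (i) it caps the number of mistakes, and we compute the cap; (ii) when it is imposed as in (2), it can do harm.

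Without a rank constraint, selection was studied by Lounici et al. (2011) and Obozinski et al. (2011). The closest result is that of Butucea et al. (2023). In the Gaussian sequence model they obtain thresholds of order $L+\sqrt{qL}$ for the squared row norm, with $L$ logarithmic in $p$, for exact and almost full recovery. This corresponds to $r=q$ below.

With a rank constraint, Bunea et al. (2012), She (2017) and Ma et al. (2020) studied estimation, where the optimal squared error is of order $\{r(q+s)+s\log(ep/s)\}/n$. The sparse principal subspace rates of Cai et al. (2013) and Vu and Lei (2013) contain a term analogous to our cap, but they require an eigengap and have no design matrix. Thresholding any of these estimators gives an error bound that grows linearly in $s$, and estimation lower bounds do not bound selection errors. We give matching bounds for every number of errors.

## 2 Main Results

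Let $\Sigma=X^TX/n$. For an index set $T$, $X_T$ denotes columns of $X$. For other matrices a subscript $T$ selects rows. The letters $c,K$ denote positive absolute constants that may change between occurrences. We write $a\ll b$ for $a=o(b)$, $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

**Condition (1)** $u^T\Sigma u\ge\kappa_-\|u\|^2$ for all $u$ with at most $2s$ nonzero entries, where $\kappa_->0$.

**Condition (2)** $u^T\Sigma u\le\kappa_+\|u\|^2$ for all $u$ with at most $s$ nonzero entries.

**Condition (3)** The entries of $E$ are independent $N(0,1)$.

Conditions (1) and (2) are the usual sparse eigenvalue conditions and allow $p\gg n$. Condition (3) is stronger than the sub-Gaussian assumption of He and Huang. Gaussian errors with a known nonsingular covariance reduce to it by whitening, which preserves $S$ and the rank.

Let $\Theta$ be the class of matrices of rank at most $r$ with at most $s$ nonzero rows, each of norm at least $a$. Put $A=na^2$. For a selector $\widehat S$, let
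$$\operatorname{err}(\widehat S)=\max\{|S\setminus\widehat S|,\ |\widehat S\setminus S|\}.$$
The *minimax number of errors* $k^*$ is the smallest integer $k\ge0$ for which some selector has $\mathbb P(\operatorname{err}>k)\le1/2$ throughout $\Theta$. For $1\le k\le p$, define $L_k=\log(ep/k)$ and the nonincreasing function
$$\psi(k)=L_k+\min\Big\{\sqrt{qL_k},\ \sqrt{rL_k}+\sqrt{rq(r+L_k)/k}\Big\}.$$

Let $\|G\|_{(\rho)}$ be the Euclidean norm of the $\rho$ largest singular values of a $k\times q$ matrix $G$, and put
$$\Delta(G)=\max\Big[\|G\|-\sqrt{kq},\ \max_{1\le\rho\le k\wedge q}\big\{\|G\|_{(\rho)}-\sqrt\rho(\sqrt k+\sqrt q)\big\}\Big].$$
Suppose $R,T$ are disjoint, $T\neq\emptyset$, and $X_{R\cup T}$ has full column rank. Let $U_{T|R}$ be an orthonormal basis for the span of the residuals of $X_T$ on $X_R$. Call a set $R$ of linearly independent columns *adequate* if
$$\Delta(U_{T|R}^TY)\le3\sqrt{|T|L_{|T|}}\quad\text{for all such }T.$$
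Let $\widetilde S$ be an adequate set of smallest size. It exists, because a maximal independent set is adequate. It uses none of $s,r,a,\kappa_\pm$.

**Theorem 1 (Upper Bound).** *Assume Conditions (1) and (3). With probability at least $1-2/p$, we have $|\widetilde S|\le|S|$, and $j=|S\setminus\widetilde S|$ is zero or satisfies*
$$n\kappa_-\|C^0_{S\setminus\widetilde S}\|^2<Kj\psi(j).$$
*On this event, if $C^0\in\Theta$ and $\kappa_-A\ge K\psi(k)$, then $\operatorname{err}(\widetilde S)<k$.*

**Theorem 2 (Lower Bound).** *Assume Conditions (2) and (3), $1\le k\le s$ and $\kappa_+A\le c\psi(k)$. For every selector there is $C^0\in\Theta$ with*
$$\mathbb P(\operatorname{err}\le k/2)\le(Kk/p)^{k/8}.$$
*If $r\ge2$, then $C^0$ can be taken to have exactly $s$ nonzero rows.*

*Remark 1.* Let $p$ be large, $s\le p^{1-\epsilon}$ and $L=\log p$. With constants depending on $\epsilon$ and $\kappa_\pm$, the two theorems give the following.

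| Signal | Minimax number of errors |
|---|---|
| $A\le c(L+\sqrt{rL})$ | $k^*\asymp s$ |
| $K(L+\sqrt{rL})\le A\le c\sqrt{qL}$ | $k^*\asymp\min\{s,\ rq(r+L)/A^2\}$ |
| $A\ge K(L+\sqrt{qL})$ | $k^*=0$ |

The threshold for exact selection is $\psi(1)\asymp L+\sqrt{qL}$ for every rank.

*Remark 2.* Take $r$ fixed, $s=q$, $p=q^2$ and $A=q^{0.4}$. Without low rank, order $q$ errors are unavoidable. Thresholding a rate-optimal reduced rank estimator guarantees $O(q^{0.6}\log q)$ errors. The minimax number is of order $q^{0.2}\log q$.

To describe the exact constant, define the convex function
$$\Psi(x)=\tfrac14(x-x^{-1}-2\log x)\quad(x\ge1),\qquad \Psi(x)=0\quad(0\le x\le1).$$
With $L=\log(p/s)$, let $\Lambda>1$ solve $\Psi(\Lambda)=L/r$, and put $k_0=\Lambda r^2q/A^2$.

**Condition (4)** $\Sigma=I$, $L\to\infty$, $L+\sqrt{rL}\ll A\ll\sqrt{qL}$, $k_0\le s$ and $\log(s/k_0)\ll L$.

This covers the interior of the middle range in Remark 1. The last requirement is automatic when $s=p^{o(1)}$.

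**Theorem 3 (Exact Constant).** *Under Conditions (3) and (4),*
$$k^*=(1+o(1))\,\frac{\Lambda r^2q}{A^2},\qquad\text{where}\quad \Lambda-\frac1\Lambda-2\log\Lambda=\frac{4\log(p/s)}r .$$

*Remark 3.* If $r\ll L$, then $k^*\sim4rqL/A^2$. If $r\gg L$, then $k^*\sim r^2q/A^2$, which involves neither $p$ nor $s$. This is the number $k$ of rows at which $r$ equal squared singular values $kA/r$ reach $\sqrt{kq}$, the spectral threshold of Baik et al. (2005). The function $\Psi$ is known from spherical integrals and large deviations of extreme eigenvalues; see Husson and Ko (2022) for growing rank.

We now return to the estimators defined by (2).

**Theorem 4 (Masking by Strong Predictors).** *Assume Condition (3), $\Sigma=I$, and*
$$2\le r\le c\log p,\qquad A\le \frac{cq\log p}r,\qquad 1\le k\le\frac{c\sqrt s}{q^2\log p}.$$
*For any nonrandom $\lambda^{\rm Lasso}\ge0$, $\lambda^{\rm Adap}>0$ and $\beta>0$, there is $C^0\in\Theta$ of rank two such that, with probability at least $1/2$, the supports of $\widehat C^{\rm Lasso}$ and $\widehat C^{\rm Adap}$ both have $\operatorname{err}\ge k/2$.*

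*Remark 4.* When $\Sigma=I$, the unconstrained group Lasso thresholds the row norms of $X^TY/\sqrt n$. With threshold $\sqrt q+2\sqrt{\log p}$, it selects exactly with probability at least $1-1/p$ once $A\ge K\psi(1)$. Thus imposing the true rank $r=2$ can raise the required signal from order $\log p+\sqrt{q\log p}$ to at least order $q\log p$. The reason is that the noise in the strong rows uses up the spare rank. This is consistent with He and Huang (2016), whose conditions imply $A\gg s^2q\log p$.

*Remark 5.* The selector $\widetilde S$ avoids masking by applying rank restrictions only to the block being added. It requires an exhaustive search, and we make no claim about polynomial-time procedures.

## 3 Preliminary Lemmas

Throughout, $Z$ is a $k\times q$ standard Gaussian matrix, $d=k\wedge q$ and $D=k\vee q$. We use two standard facts.

**(G1)** If $f$ is 1-Lipschitz, then $f(Z)$ has variance at most one, and each tail of $f(Z)-\mathbb Ef(Z)$ beyond $t$ has probability at most $e^{-t^2/2}$. The same bound holds for the probability that $Z$ is farther than $t$ from a set of probability at least $1/2$ (Ledoux, 2001).

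**(G2)** $\mathbb E\|Z\|_{op}\le\sqrt k+\sqrt q$. If a $\nu\times\rho$ matrix, $\nu\geq\rho$, has independent centered isotropic rows of bounded sub-Gaussian norm, then its singular values satisfy $\mathbb E\max_i|\sigma_i-\sqrt\nu|\le K\sqrt\rho$ (Vershynin, 2018, Theorems 7.3.1 and 4.6.1).

Theorems 1 and 2 need only the first two lemmas.

**Lemma 1.** *If $M$ is $k\times q$, $\operatorname{rank}(M)\le r$ and $\|M\|^2\ge Kk\psi(k)$, then $\mathbb E\Delta(M+Z)\ge6\sqrt{kL_k}$.*

*Proof.* Let $u=7\sqrt{kL_k}$. By the variance bound in (G1), $\mathbb E\|M+Z\|\ge(\|M\|^2+kq)^{1/2}-1$. So it suffices that $\|M\|^2\ge u^2+2u\sqrt{kq}$, and the right side is at most $Kk(L_k+\sqrt{qL_k})$.

Next let $\rho=r\wedge k$. Project the shorter side of $M+Z$ onto a $\rho$-dimensional space containing the corresponding singular vectors of $M$. This gives $\mathbb E\|M+Z\|_{(\rho)}\ge(\|M\|^2+\rho D)^{1/2}-1$. So it also suffices that $\|M\|^2\ge w^2+2w\sqrt{\rho D}$ with $w=u+\sqrt{\rho d}$. The right side is at most
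$$K\{kL_k+k\sqrt{rL_k}+\sqrt{rqkL_k}+r\sqrt{kq}\}.$$
The smaller of the two bounds is at most $Kk\psi(k)$. ∎

**Lemma 2.** *Let $\rho\le d$. Let $\Xi$ be a $k\times\rho$ matrix of independent random signs, conditioned on $\|\Xi\|_{op}\le\tau=\sqrt k+K\sqrt\rho$. Let $V$ be an independent, uniformly distributed $q\times\rho$ matrix with orthonormal columns. Put $M=\sqrt{A/\rho}\,\Xi V^T$ and $\theta=A^2\tau^2(q+\rho+1)/(\rho q)^2$. The density $\ell$ of $M+Z$ relative to $Z$ satisfies*
$$\log\frac{\mathbb E\ell(Z)^2}2\le\min\Big\{kA,\ \frac{kA^2}{2\rho},\ \frac{k\rho\theta}2,\ -\frac{\rho^2}2\log(1-\theta)\Big\},$$
*where the last term is omitted if $\theta\ge1$.*

*Proof.* We have $\mathbb E\ell^2=\mathbb Ee^{\langle M,M'\rangle}$ for an independent copy $M'$. By (G2), removing the conditioning on $\Xi'$ costs at most a factor two. The first bound is the Cauchy–Schwarz inequality. Integrating over $\Xi'$ gives at most $\exp\{A^2\|\Xi V^TV'\|^2/(2\rho^2)\}$, which proves the second.

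Realize $V'$ as the polar factor of a standard Gaussian $q\times\rho$ matrix $\Gamma$. Then $\mathbb E(\Gamma\mid V')=\alpha V'$, where $\alpha$ is the mean of a uniformly chosen singular value of $\Gamma$. That singular value has second moment $q$ and fourth moment $q(q+\rho+1)$, so Hölder's inequality gives $\alpha^2\ge q^2/(q+\rho+1)$. By Jensen's inequality,
$$\mathbb E_{V'}e^{\langle M,M'\rangle}\le\exp\{\theta\|\Xi^T\Xi'\|^2/(2\tau^2)\}.$$
The third bound follows from $\|\Xi^T\Xi'\|^2\le\tau^2k\rho$. For the fourth, write the right side as $\mathbb E_{\Gamma'}\exp\{\sqrt\theta\langle\Xi\Gamma',\Xi'\rangle/\tau\}$, with $\Gamma'$ standard Gaussian of size $\rho\times\rho$. Integrating over $\Xi'$ first gives at most $\mathbb Ee^{\theta\|\Gamma'\|^2/2}=(1-\theta)^{-\rho^2/2}$. ∎

Let $h(\vartheta)=\vartheta+1/\vartheta$ for $\vartheta\ge1$ and $h(\vartheta)=2$ otherwise. This function is convex and nondecreasing. Put
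$$\varrho(\vartheta)=\{k+q+\sqrt{kq}\,h(\vartheta)\}^{1/2}.$$
The next lemma is a form of the known outlier formula that is uniform in the aspect ratio and the spectrum. Part (ii) uses the band reduction of Bloemendal and Virág (2016).

**Lemma 3.** *Let $M$ be $k\times q$ of rank at most $r$.*

*(i) $\mathbb E\|M+Z\|_{op}\le\varrho(\|M\|_{op}^2/\sqrt{kq})+2\sqrt r$.*

*(ii) If $r\ll d$, then uniformly in $M$,*
$$\mathbb E\|M+Z\|_{(r)}\ge\sqrt r\,\varrho\big(\|M\|^2/(r\sqrt{kq})\big)-o(\sqrt{rd}).$$

*Proof.* (i) The Sudakov–Fernique comparison bounds the left side by $\mathbb E\max(u^TMv+g^Tu+g'^Tv)$. Here $u,v$ range over unit vectors and $g,g'$ are independent standard Gaussian vectors. Let $x,y$ be the norms of the projections of $u,v$ on the column and row spaces of $M$. These projections contribute at most $2\sqrt r$ to the Gaussian terms in expectation. With $\mu=\|M\|_{op}\vee(kq)^{1/4}$, the rest is at most
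$$\mu xy+\|g\|\sqrt{1-x^2}+\|g'\|\sqrt{1-y^2}\le\frac t2\Big(\mu+\frac{\|g'\|^2}\mu\Big)+\frac1{2t}\Big(\mu+\frac{\|g\|^2}\mu\Big)$$
for every $t>0$. Take expectations and minimize over $t$.

(ii) We may take $M$ to be $d\times D$ and diagonal, with entries $\mu_1,\dots,\mu_r$. By (G2), the first $r$ rows of $M+Z$ are within $K\sqrt r$, in expected operator norm, of
$$[\operatorname{diag}(\mu_i),\sqrt D\,Q]=\operatorname{diag}\big(\sqrt{\mu_i^2+D}\big)V_1^T .$$
Here $Q$ is the polar factor of their last $D-r$ columns, and $V_1^TV_1=I$. Make this replacement and call the result $G$. Let $U_1$ consist of the first $r$ coordinate vectors.

Fix $N$. Successively, let $U_{i+1}$ be the polar factor of the part of $GV_i$ orthogonal to $U_1,\dots,U_i$. Let $V_{i+1}$ be that of the part of $G^TU_{i+1}$ orthogonal to $V_1,\dots,V_i$. Given the preceding steps, these parts are standard Gaussian of sizes $(d-ir)\times r$ and $(D-ir)\times r$.

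The compression $(U_i^TGV_j)_{i\le N+1,\,j\le N}$ is block bidiagonal. By (G2), it is within $K_N\sqrt r$, in expected operator norm, of a direct sum of $r$ bidiagonal matrices $B_i$. The matrix $B_i$ has diagonal $(\sqrt{\mu_i^2+D},\sqrt D,\dots,\sqrt D)$ and subdiagonal entries $\sqrt d$. Hence
$$B_i^TB_i=(k+q)I+\sqrt{kq}\,(\mathcal A+\vartheta_ie_1e_1^T),\qquad\vartheta_i=\mu_i^2/\sqrt{kq},$$
where $\mathcal A$ is the adjacency matrix of the path on $N$ vertices. The geometric test vector with ratio $1\wedge\vartheta_i^{-1}$ gives $\|B_i\|_{op}^2\ge\varrho(\vartheta_i)^2-2\sqrt{kq}/N$. Sum over $i$ and use the convexity of $h$. The asserted inequality then holds with error at most $\sqrt r(2\sqrt d/N+K_N\sqrt r)$, and $N$ is arbitrary. ∎

The next proof uses the link between sum rules and large deviations found by Gamboa et al. (2016).

**Lemma 4.** *Let $r\le k\le q$, $\vartheta>1$, $0<\delta<1$ and $t=(1-\delta)kr\Psi(\vartheta^2)$. With probability at least $1-\delta^{-2k}e^{-(1-\delta)t}$,*
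$$\|Z\|_{(r)}^2\le r\varrho(\vartheta)^2+rk+8t/\delta .$$

*Proof.* The matrix $Z$ has the singular values of a $k\times k$ bidiagonal matrix $B$ with independent entries $x_i\sim\chi_{q-i+1}$ on the diagonal and $y_i\sim\chi_{k-i}$ below it (Dumitriu and Edelman, 2002). The norm $\|B\|_{(r)}$ is convex and even in each entry. We may therefore replace $x_i$ by $x_i\vee\sqrt q=\sqrt q+\xi_i$ and $y_i$ by $y_i\vee\sqrt k$.

Let $\phi_\nu(x)=\{x^2-\nu-\nu\log(x^2/\nu)\}/2$. By Chernoff's bound, each $\phi_q(x_i)$ and $\phi_k(y_i)$ is stochastically dominated by a standard exponential variable. With the stated probability their sum is at most $t$. We work on this event, using
$$\phi_\nu(\sqrt\nu+\xi)\ge\max\{\xi^2/2,\ \xi^2-\xi^3/(3\sqrt\nu)\},\qquad\xi\ge0 .$$

Write $B=\sqrt qI+N$, so that $BB^T=qI+\sqrt q(N+N^T)+NN^T$. The sum of the $r$ largest eigenvalues is subadditive. The term $NN^T$ contributes at most $(\sqrt{rk}+\sqrt{2t})^2\le2rk+4t$. The entries $\xi_i>\delta\sqrt q$ contribute at most $4t/\delta$ to the middle term. Set these entries to zero, and call the resulting matrix $(N+N^T)/\sqrt k$ by the name $\mathcal J$.

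The $P_2$ sum rule of Killip and Simon (2003) implies the following for a symmetric tridiagonal matrix with diagonal entries $b_i$, off-diagonal entries $a_i>0$ and eigenvalues $z_i$:
$$\sum F(z_i)\le\tfrac14\sum b_i^2+\tfrac12\sum(a_i^2-1-\log a_i^2),\qquad F(z)=\tfrac12\int_2^{z\vee2}\sqrt{u^2-4}\,du .$$
(A finite matrix is covered by appending $a_i=1$, $b_i=0$ and using the min–max principle.) For $\mathcal J$, the right side is at most $t/\{(1-\delta)k\}=r\Psi(\vartheta^2)=rF(h(\vartheta))$. Since $F$ is convex, the $r$ largest eigenvalues of $\mathcal J$ sum to at most $rh(\vartheta)$. Adding the contributions proves the lemma. ∎

For the last lemma, let $\Xi$ be a standard Gaussian $k\times r$ matrix conditioned on
$$\mathcal K=\big\{r\le\|\Xi_i\|^2\le(1+1/L)r\ \text{ for all }i,\quad\|\Xi\|_{op}^2\le(1+1/L)(\sqrt k+K\sqrt r)^2\big\}.$$
Each row constraint has probability at least $c/L$. Given these constraints, the rows are independent, spherically symmetric and uniformly sub-Gaussian. So $\mathbb P(\mathcal K)\ge(c/L)^k$ by (G2).

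Let $G=\gamma\Xi H^T+Z$, with $H$ an independent standard Gaussian $q\times r$ matrix. For a set $J$ of rows, let $\ell_J$ be the density of $G_J$ relative to $Z_J$, evaluated at $G_J$. Put $\vartheta_j=\gamma^2\sqrt{jq}$.

**Lemma 5.** *Suppose $L\to\infty$, $r\ll k$, $\gamma^2k\to0$, $r\vartheta_k^2\asymp L$, and either $r\ll L$ or $r\asymp L$. For fixed $\delta>0$, uniformly over $|J|\ge\delta k$,*
$$\log\ell_J\le|J|\,r\Psi(\vartheta_k^2)+o_p(kL).$$

*Proof.* The assumptions imply $k\ll q$. Write $j=|J|$, $\vartheta=\vartheta_j$ and
$$W=\vartheta\,\Xi_J\Xi_J^T/j+(Z_JZ_J^T-qI)/\sqrt{jq}.$$
Apply (G2) to the full matrices. Uniformly in $J$, the second term of $W$ has operator norm $O_p(1)$, and
$$\|(G_JG_J^T-qI)/\sqrt{jq}-W\|_{op}=O_p(\gamma^2\sqrt{kr}+\gamma\sqrt k)=o_p(1). \tag{3}$$

Let $\Xi'$ be an independent copy of $\Xi$, and put $\Omega=\gamma^2\Xi_J'\Xi_J'^T$. Integrating over $H$ gives
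$$\ell_J=\mathbb E_{\Xi'}\exp\big\{\tfrac12\langle G_JG_J^T,\Omega(I+\Omega)^{-1}\rangle-\tfrac q2\log\det(I+\Omega)\big\}.$$
Here $\|\Omega\|_{op}=o(1)$, $q\|\Omega\|^2=O(kL)$ and $\|GG^T-qI\|_{op}=o_p(q)$. A second-order expansion therefore yields
$$\ell_J\le e^{o_p(kL)}\,\mathbb E_{\Xi'}\exp\Big\{\frac\vartheta2\langle W,\Xi_J'\Xi_J'^T\rangle-\frac{\vartheta^2}{4j}\|\Xi_J'\Xi_J'^T\|^2\Big\}. \tag{4}$$

Suppose $r\ll L$. The second term of $W$ contributes $O_p(kr\vartheta_k)=o_p(kL)$ to the exponent. Completing the square bounds the rest by
$$\frac{\vartheta^2}{4j}\|\Xi_J\Xi_J^T\|^2\le\frac{\vartheta_k^2}{4k}\|\Xi\|_{op}^2\|\Xi_J\|^2\le(1+o(1))\frac{jr\vartheta_k^2}4 .$$
This proves the claim, because $\vartheta_k\to\infty$.

Suppose $r\asymp L$, so that $\vartheta\asymp1$. For fixed $J$ and *unconditioned* Gaussian $\Xi_J$, the following hold with probability tending to one.

- $\|\Xi_J\|_{op}\le2\sqrt k$ and $\|Z_J\|_{op}\le2\sqrt q$.
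- The largest eigenvalue of $W$ is at most $h(\vartheta)+o(1)$, by (3), Lemma 3(i) and (G1).
- The spectral distribution of $W$ is within $o(1)$ of the semicircle law $\mu_{sc}$ on $[-2,2]$. For the second term of $W$ this is the theorem of Bai and Yin (1988), as $1\ll j\ll q$. The first term has rank $o(j)$.

Apply the last part of (G1) with $t=K\sqrt{k\log L}$, so that $2^ke^{-t^2/2}/\mathbb P(\mathcal K)\to0$. Under the conditioned law, with probability tending to one, every pair $(\Xi_J,Z_J)$ is within distance $t$ of a pair having these three properties. This perturbation changes $W$ by $O(\sqrt{\log L})$ in Frobenius norm. By the Hoffman–Wielandt inequality, the semicircle approximation holds for all $J$ simultaneously. Moreover, for fixed $\zeta>0$, the total excess of the eigenvalues over $h(\vartheta)+\zeta$ is $O(\log L)=o(r)$.

Let $W'$ be $W$ with its eigenvalues truncated at this level. Replacing $W$ by $W'$ changes the exponent in (4) by $o(kr)$. On $\mathcal K$ we have $\|\Xi_J'\|^2=(1+o(1))jr$ and $\|\Xi_J'\Xi_J'^T\|^2\ge j^2r$. With $z=\vartheta+1/\vartheta+2\zeta$, write
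$$\vartheta W'=(\vartheta z-1)I+\{I-\vartheta(zI-W')\}.$$
Bound the contribution of the first term on $\mathcal K$, and remove the conditioning at cost $e^{o(kL)}$. The Gaussian integral of the second term equals $\det\{\vartheta(zI-W')\}^{-r/2}$. Thus
$$\frac{\log\ell_J}{jr}\le\frac{\vartheta z-1}2-\frac{\vartheta^2}4-\frac12\int\log\{\vartheta(z-x)\}\,d\mu_{sc}(x)+o_p(1).$$
For $v\ge1$, $\int\log(v+1/v-x)\,d\mu_{sc}(x)=\log v+1/(2v^2)$. Taking $v=\vartheta\vee\vartheta^{-1}$ bounds the right side by $\Psi(\vartheta^2)+\vartheta\zeta+o_p(1)$. Finally, $\vartheta\le\vartheta_k$ and $\zeta$ is arbitrary. ∎

## 4 Proof of Main Results

*Proof of Theorem 1.* We use $\sum_{k\le p}e^{-kL_k}\le p^{-1}\sum_kke^{-k}\le1/p$.

For $|T|=k$, the matrix $U_{T|S}^TY$ is standard Gaussian. By (G1) and (G2), it violates the adequacy bound with probability at most $(k+1)e^{-9kL_k/2}$. There are at most $e^{kL_k}$ such sets. Hence $S$ is adequate, and $|\widetilde S|\le|S|$, with probability at least $1-1/p$.

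Now let $|R|\le|S|$, $T=S\setminus R$ and $j=|T|\ge1$. Since $|R\setminus S|\le j$, there are at most $e^{2jL_j}$ such sets $R$ for each $j$. We have $U_{T|R}^TY=M+Z$ with $M=U_{T|R}^TX_TC_T^0$. This matrix has rank at most $r$, and Condition (1) gives
$$\|M\|^2=\min_B\|X_TC_T^0-X_RB\|^2\ge n\kappa_-\|C_T^0\|^2 .$$
If the right side is at least $Kj\psi(j)$, then Lemma 1 and (G1) show that $R$ is adequate with probability at most $e^{-9jL_j/2}$. With probability at least $1-1/p$, no such $R$ is adequate. The last assertion follows because $\operatorname{err}(\widetilde S)=|S\setminus\widetilde S|$ and $\psi$ is nonincreasing. ∎

*Proof of Theorem 2.* If $r\ge2$, fix a set $S_0$ of $s-k$ rows equal to $ae_1^T$, and let $\rho=(r-1)\wedge k$. If $r=1$, let $S_0=\emptyset$ and $\rho=1$. Choose a $k$-set $T$ uniformly outside $S_0$. Put $C_T^0=M/\sqrt{n\kappa_+}$, where $M$ is as in Lemma 2 with $\kappa_+A$ in place of $A$. All other rows vanish, so $C^0\in\Theta$.

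The matrix $B=X_T/\sqrt{n\kappa_+}$ is a contraction. Given $T$, the data have the law of
$$X_{S_0}C_{S_0}^0+B(M+Z)+(I-BB^T)^{1/2}Z',$$
with $Z'$ independent standard Gaussian. Taking $M=0$ gives a law $\mathbb P_0$ that does not depend on $T$. By data processing, the second moment of the likelihood ratio against $\mathbb P_0$ is at most $\mathbb E\ell^2$.

The event $\operatorname{err}\le(1-\epsilon)k$ implies $|\widehat S\setminus S_0|\le2k$ and $|\widehat S\cap T|\ge\epsilon k$. Under $\mathbb P_0$ the selector is independent of $T$, so this has probability at most $2^k(4k/p)^{\epsilon k}$. By the Cauchy–Schwarz inequality, under the prior,
$$\mathbb P\{\operatorname{err}\le(1-\epsilon)k\}^2\le2^k(4k/p)^{\epsilon k}\,\mathbb E\ell^2 . \tag{5}$$

In Lemma 2 we have $\theta\le Kk(\kappa_+A)^2/(\rho^2q)$. Its four bounds give $\mathbb E\ell^2\le2e^{kL_k/4}$ whenever $\kappa_+A$ is at most a small constant times, respectively,
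$$L_k,\qquad\sqrt{\rho L_k},\qquad\sqrt{\rho qL_k/k},\qquad\min\{\rho\sqrt{q/k},\sqrt{qL_k}\}.$$
The largest of these is at least $c\psi(k)$. Indeed, either $\rho\ge r/2$, or $\rho=k$ and the third equals $\sqrt{qL_k}$. Now take $\epsilon=1/2$ in (5). ∎

*Proof of Theorem 3.* The matrix $\bar Y=X^TY/\sqrt n$ is sufficient and equals $\sqrt nC^0$ plus standard Gaussian noise. Since $\Lambda\asymp1+L/r$, any $k\asymp k_0$ satisfies
$$k\asymp rq(r+L)/A^2,\qquad r\ll d,\qquad \tbinom pk\le e^{(1+o(1))kL},\qquad\tbinom sk\le e^{o(kL)}.$$
Passing to subsequences, it suffices to treat two cases.

(a) $r\gg L$. Then $\Lambda\to1$ and $r^2\ll kL\ll rd$.

(b) $r/L$ has a finite limit. Then $k\Lambda\ll q$ and $r\Lambda\asymp L$.

Fix $\epsilon\in(0,1)$. We first prove the upper bound. Let $k=\lceil(1+3\epsilon)k_0\rceil$ and $\varrho_i=\varrho(\sqrt{(1+i\epsilon)\Lambda})$. In both cases $\varrho_i^2\asymp D$. Hence, for $i=1,2$,
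$$r(\varrho_{i+1}^2-\varrho_i^2)\asymp kA\gg kL,\qquad\sqrt r(\varrho_{i+1}-\varrho_i)\asymp\sqrt{rd\Lambda}\gtrsim\sqrt{kL}. \tag{6}$$
Flag a $k$-set $T$ if $\|\bar Y_T\|_{(r)}>\sqrt r\varrho_2$. Let $\widehat S$ be a smallest set meeting every flagged set.

Suppose $T\cap S=\emptyset$. In case (a), (G1), (G2) and (6) bound the probability of a flag by $e^{-c_\epsilon rd}$. In case (b), apply Lemma 4 with $\vartheta^2=(1+\epsilon)\Lambda$ and a fixed $\delta$ such that $(1-\delta)^2(1+\epsilon)>1$. Convexity gives $\Psi(\vartheta^2)\ge(1+\epsilon)L/r$, and $rk+8t/\delta=O(kL)$. By (6), the probability of a flag is $o(1/\binom pk)$ in both cases.

Suppose $T\subset S$. Lemma 3(ii) gives $\mathbb E\|\bar Y_T\|_{(r)}\ge\sqrt r\varrho_3-o(\sqrt{rd})$. By (6) and (G1), $T$ is flagged except with probability $e^{-c_\epsilon kL}$.

So, with probability tending to one uniformly over $\Theta$, $S$ meets every flagged set and all its $k$-subsets are flagged. Then $|\widehat S|\le|S|$ and $\operatorname{err}(\widehat S)<k$.

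We turn to the lower bound. In case (a), use (5) with $S_0=\emptyset$, $\rho=r$ and $k=\lfloor(1-\epsilon)k_0\rfloor$. Here $\theta\to1-\epsilon$, so Lemma 2 gives $\log\mathbb E\ell^2=O(r^2)=o(kL)$. Thus $\operatorname{err}>(1-\epsilon)k$ with probability tending to one.

In case (b), let $k=\lfloor(1+\epsilon)^{-3}k_0\rfloor$ and $\gamma^2=(1+\epsilon)A/(rq)$. Choose $S$ uniformly among the $k$-sets, and put $\sqrt nC_S^0=\gamma\Xi H^T$ as in Lemma 5. By (G2), $C^0\in\Theta$ with probability tending to one. The lemma applies because $\gamma^2k\asymp L/A\to0$. Also $\vartheta_k^2\le\Lambda/(1+\epsilon)$, so $r\Psi(\vartheta_k^2)\le L/(1+\epsilon)$.

We bound the overlap of $S$ with a posterior draw $S'$, in the spirit of all-or-nothing results (Niles-Weed and Zadik, 2020). The likelihood ratio $\mathcal L$ of $\bar Y$ against pure noise is an average over possible supports, and $\mathbb P(\mathcal L\le e^{-k})\le e^{-k}$. Let $\mathcal L_\delta$ be the part of this average from supports sharing at least $\delta k$ elements with $S$. Integrating out the rows outside $S$ and using $k/p\le e^{-L}$ gives
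$$\mathbb E(\mathcal L_\delta\mid S,\bar Y_S)\le\sum_{J\subset S,\ |J|\ge\delta k}(k/p)^{|J|}\ell_J\le2^k\exp\Big\{-\frac{\epsilon\delta kL}{1+\epsilon}+o_p(kL)\Big\}.$$
Thus $\mathcal L_\delta/\mathcal L\to0$ in probability for every $\delta>0$, and so $\mathbb E|S\cap S'|=o(k)$.

With $\pi_i=\mathbb P(i\in S\mid\bar Y)$, this says $\mathbb E\sum_i\pi_i^2=o(k)$. For every selector,
$$\mathbb E\big[|\widehat S\cap S|\,1\{|\widehat S|\le2k\}\big]\le\Big(2k\,\mathbb E\sum_i\pi_i^2\Big)^{1/2}=o(k).$$
Again $\operatorname{err}>(1-\epsilon)k$ with probability tending to one. Letting $\epsilon\downarrow0$ completes the proof. ∎

*Proof of Theorem 4.* We first reduce (2) to a choice of projection. We then let most relevant rows grow, and show that the limiting projection is nearly unrelated to the other rows. In this proof $L=\log p$, and $y_i$ denotes the $i$-th row of $X^TY/\sqrt n$.

Put $t_i=\sqrt n\lambda_i/2$. Minimize (2) first over matrices whose rows lie in the range of a rank $r$ projection $P$. This shows that every solution has rows $(1-t_i/\|Py_i\|)_+Py_i/\sqrt n$, where $P$ maximizes
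$$\sum_i(\|Py_i\|-t_i)_+^2 . \tag{7}$$
Let $P_1,P_2$ be the projections of the two stages. Selection of $i$ at either stage is a nondecreasing function of $(\|P_1y_i\|,\|P_2y_i\|)$, and this function is the same for all $i$.

Split $S$ into $S_0$ of size $m+1=s-k$ and $S_1$ of size $k$. Let the rows of $\sqrt nC^0$ equal $be_1^T$ on $S_0$ and $\sqrt Ae_2^T$ on $S_1$. Let $\bar y$ be the mean of the $y_i$ over $S_0$, and put
$$W=\sum_{i\in S_0}(y_i-\bar y)(y_i-\bar y)^T,\qquad N=\sum_{i\in S_1}y_iy_i^T .$$
The matrix $W$ is standard Wishart with $m$ degrees of freedom. Let $H_1(P)$ be the sum of the first-stage terms of (7) over $i\notin S$, and let $H_2=0$. The objects $W,N,H_1$ are independent and do not involve $b$. Let $\mathcal P$ be the set of rank $r$ projections with $Pe_1=e_1$.

We claim that the following hold together with probability at least $3/4$ if $c$ is small.

1. $\operatorname{tr}N\le kqL$, and $\|y_i\|^2\le5qL$ for all $i\notin S$.
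2. At least $k$ indices $i\notin S$ have $y_{i1}^2>L/2$.
3. For $l=1,2$, the function $\langle W+64qN,P\rangle+H_l(P)$ has a maximizer $P_l^*$ over $\mathcal P$ with $\langle N,P_l^*\rangle\le kL/16$.

The first two follow from Markov's inequality and Gaussian and binomial tail bounds, since $p\ge e^{2/c}$ and $k\le\sqrt p$.

For the third, first omit the shift $64qN$. The maximum is convex in $W$, hence differentiable almost everywhere, so the maximizer $P^*$ is almost surely unique. It is independent of $N$, and its law is invariant under rotations fixing $e_1$. Hence
$$\mathbb E\langle N,P^*\rangle=k\{r+A(r-1)/(q-1)\}\le2ckL,$$
and the required bound fails with probability at most $32c$.

It remains to restore the shift. In a basis whose first vector is parallel to $v$, adding $vv^T$ to $W$ shifts only the Schur complement of the lower right block. That complement is $\chi^2_{m-q+1}$ and is independent of the entries other than $W_{11}$. Its density is unimodal and at most $(m-q+1)^{-1/2}\le2/\sqrt s$. Given $N$, the total variation distance between $W+64qN$ and $W$ is therefore at most $128q\operatorname{tr}(N)/\sqrt s$. The mean of this bound is at most $128c^2$, which proves the claim.

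Fix the noise in this event. Suppose that, along some sequence $b\to\infty$, a solution at one given stage has $\operatorname{err}<k/2$. Pass to a subsequence along which $P_1$ and $P_2$ converge.

The function $f_i(x)=(\sqrt x-t_i)_+^2$ is convex, 1-Lipschitz and zero at zero. Hence $f_i(\|y_i\|^2)-f_i(\|Py_i\|^2)$ lies between $(1-t_i/\|y_i\|)_+^2\|(I-P)y_i\|^2$ and $\|(I-P)y_i\|^2$. If the $t_i$ stay bounded on $S_0$, the contribution of $S_0$ to (7) is therefore a constant minus
$$(1+o(1))\{(m+1)\|(I-P)\bar y\|^2+\langle W,I-P\rangle\},$$
uniformly in $P$. The other contributions are bounded, so the limit of the maximizers lies in $\mathcal P$. This applies to $P_1$. The second-stage weights on $S_0$ then tend to zero, so it applies to $P_2$ as well.

Every $P\in\mathcal P$ is a limit of projections whose ranges contain $\bar y$. Comparison with these projections shows that the limits, still denoted $P_l$, satisfy
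$$\langle W,P_l\rangle+H_l(P_l)\ge\max_{P\in\mathcal P}\{\langle W,P\rangle+H_l(P)\}-4kqL. \tag{8}$$
For $l=1$, the omitted terms come from $S_1$ and sum to between $0$ and $\operatorname{tr}N$. We need $l=2$ only when the second stage is the one with $\operatorname{err}<k/2$. Its omitted terms are nonnegative, and at the maximizer they sum to at most $\operatorname{tr}N+(k/2)5qL$.

Combining (8) with the optimality of $P_l^*$ gives
$$\langle N,P_l\rangle\le\langle N,P_l^*\rangle+\frac{4kqL}{64q}\le\frac{kL}8 .$$
More than $k/2$ indices of $S_1$ are selected, and we may keep them fixed along a subsequence. One of them therefore has $\|P_ly_i\|^2<L/2$ for each relevant $l$. Every index in item 2 has $\|P_ly_i\|^2\ge y_{i1}^2>L/2$. By monotonicity, these $k$ irrelevant predictors are all selected for large $b$, a contradiction.

Thus, with probability at least $3/4$, both stages have $\operatorname{err}\ge k/2$ for all sufficiently large $b$. A large finite $b\ge\sqrt A$ gives probability at least $1/2$. ∎
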